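# The Control Energy of a Wasserstein Ambiguity Tube

Claude

*Autonomous unpublished manuscript*

### *Sharp Exponents for Fully Actuated Systems*

**Abstract.** Distributionally robust adaptive control keeps the law of an uncertain diffusion in a Wasserstein tube around a nominal law while observing a single trajectory. We ask how much control energy a tube of radius $\rho$ requires. We treat fully actuated, uniformly elliptic systems on a fixed horizon, with a continuously observed state and a regular nominal law that is exact at time zero. The unknown drift is Lipschitz. The unknown diffusion coefficient is Lipschitz in time and $\alpha$-Hölder in the state, with $0<\alpha\le 1/2$. For the 2-Wasserstein distance and randomized controllers, we prove that the minimax energy is $\rho^{-2(1-\alpha)/(1+\alpha)}$ up to a power of $\log(1/\rho)$. For the Hölder exponent $1/2$ used in $\mathcal L_1$-DRAC this is $\rho^{-2/3}$, whereas mean-square tracking of an independently driven nominal trajectory costs at least order $\rho^{-2}$. The lower bound holds for one fixed plant that is known to the controller.

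## 1 Introduction

The $\mathcal L_1$-DRAC controller of Gahlawat, Karumanchi and Hovakimyan [1] measures one trajectory but certifies a distribution: at every time, the law of the state lies in a Wasserstein ball around the nominal law. The uncertainties are nonparametric, and the uncertain diffusion coefficient is only $\frac12$-Hölder in the state. A planner that uses this *ambiguity tube* wants it to be narrow. **How much control energy does a tube of radius $\rho$ cost?**

For fully actuated, uniformly elliptic systems with a regular nominal law, we show that the answer in the 2-Wasserstein distance is $\rho^{-2/3}$, up to logarithms. The exponent comes from the Hölder condition. Heuristically, a diffusion matrix that oscillates with amplitude $h^\alpha$ at wavelength $h$ collects probability where diffusion is slow. This displaces the law by $h^{1+\alpha}$, and preventing it takes a drift of size $h^{\alpha-1}$, the derivative of the oscillation. Eliminating $h$ suggests the energy $\rho^{-2(1-\alpha)/(1+\alpha)}$.

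The main work is to attain this rate without knowing the plant. The controller sees the diffusion matrix only at the point it occupies, so it cannot compute the required derivative. It also has no learning phase, because the tube must hold from time zero.

### 1.1 Prior art

***(i) Ambiguity tubes:*** The tubes of [1] have since been used in predictive planning [2] and covariance steering [3]. The radius in [1] is a sufficient bound, derived from moments of the distance between true and nominal trajectories with independent noises. Section 4.4 shows that such a certificate requires energy of order at least $\rho^{-2}$. We know of no earlier determination of the energy needed for the tube itself under this uncertainty model.

***(ii) Steering of distributions:*** Minimum-energy realization of prescribed marginals is classical when the coefficients are known [4, 5]. Work on learning to control a diffusion, such as [6], measures performance by an expected cost. Here the coefficients are unknown and every time marginal is constrained.

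***(iii) Sampling and estimation:*** A Metropolis step can replace the divergence of a diffusion matrix in a simulation [7, 8], as can random finite differences [9]. The Metropolis idea is our starting point. A simulator, however, can evaluate coefficients anywhere and undo moves for free, and a controller can do neither. We also use Barker's rule [10], partial refreshment [11], and autoregressive proposals [12]. Our treatment of the drift is a form of recursive residuals [13].

### 1.2 Contributions

The following hold under Assumptions 1–3 below.

***(i)*** We construct a randomized controller that, for every admissible uncertainty, keeps the law within $\rho$ of the nominal law with energy $\rho^{-2(1-\alpha)/(1+\alpha)}$ times a power of $\log(1/\rho)$.

***(ii)*** We exhibit one admissible plant on which every controller needs energy of order at least $\rho^{-2(1-\alpha)/(1+\alpha)}$ for all small $\rho$. Knowing the uncertainty therefore improves the worst-case energy by at most a polylogarithmic factor.

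### 1.3 Article Organization

Section 2 states the problem and Section 3 defines the controller. Section 4 analyzes a reference process, then the true process, and arrives at the main result, Theorem 4.8. Appendix A contains two approximation lemmas.

### 1.4 Notation

We write $|\cdot|$ for the Euclidean and Frobenius norms, $\mathsf W_2$ for the 2-Wasserstein distance, and $\chi^2(\mu\|\nu)=\int(d\mu/d\nu-1)^2d\nu$. Constants $c,C$ may depend on the horizon and on the data in Assumptions 1–3, but not on the particular uncertainty.

The design has a small parameter $h$, and $L=\log(1/h)$. Both $A\lesssim B$ and $A=\tilde O(B)$ mean $|A|\le CL^CB$. An event is *negligible* if its probability is $O(h^K)$ for every $K$. By Cauchy–Schwarz, negligibility passes from $\nu$ to $\mu$ when $\chi^2(\mu\|\nu)$ is bounded. We use two further facts:

$$\mathsf W_2^2\big(\mu,\mathcal N(a,s^2I)\big)\le 2s^2\chi^2\big(\mu\|\mathcal N(a,s^2I)\big),\tag{1}$$

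$$\int\Psi\,d\mu\le 2\int\Psi\,d\nu+\chi^2(\mu\|\nu)\sup\Psi\qquad(\Psi\ge0).\tag{2}$$

The first is Talagrand's inequality [14], with relative entropy bounded by $\chi^2$. The second follows from $x\le 2+(x-1)^2$.

## 2 Systems, Assumptions, and Problem Statement

### 2.1 The Systems

Fix a horizon $T$. As in [1], the true and nominal processes in $\mathbb R^n$ are

$$dX_t=\big(f(t,X_t)+g(t)U_t+\Lambda_\mu(t,X_t)\big)dt+\big(p(t,X_t)+\Lambda_\sigma(t,X_t)\big)dW_t,$$

$$dX^\star_t=f(t,X_t^\star)\,dt+p(t,X_t^\star)\,dW^\star_t .$$

Their laws are $\mathbb X_t$ and $\mathbb X^\star_t$, and both start from the same known law $\xi_0$. The functions $\Lambda_\mu,\Lambda_\sigma$ are unknown. Put $b=f+\Lambda_\mu$, $F=p+\Lambda_\sigma$ and $\Sigma=FF^\top$.

A *controller* is a nonanticipating functional of the path of $X$ and of independent private randomness. Solutions are understood in the weak sense.

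### 2.2 Assumptions

**Assumption 1 (Full actuation).** The matrix $g(t)$ is square, and $g$ and $g^{-1}$ are bounded.

Replacing $U$ by $gU$ changes energies by a bounded factor, so we take $g=I$.

**Assumption 2 (Uncertainty class).** Fix $\alpha\in(0,\frac12]$ and $M\ge2$. The class $\mathcal U$ consists of all $(\Lambda_\mu,\Lambda_\sigma)$ for which $|b(t,0)|+|F(t,0)|\le M$, $\Sigma\succeq M^{-1}I$, and

$$|b(t,x)-b(t',x')|\le M(|t-t'|+|x-x'|),$$

$$|F(t,x)-F(t',x')|\le M(|t-t'|+|x-x'|^\alpha).$$

The nominal pair $(f,p)$ satisfies the same conditions with $M/2$ in place of $M$.

For $\alpha=\frac12$, these are the regularity and growth conditions of [1], with globally Lipschitz $f$ and with ellipticity added. Both uncertainties may be unbounded.

**Assumption 3 (Regular nominal law).** The law $\xi_0$ has a finite exponential moment. The laws $\mathbb X_t^\star$ have positive $C^1$ densities $q_t$ that solve $\partial_tq+\nabla\cdot(qV)=0$ weakly, where $|V(t,x)|\le C(1+|x|)$. Each $w\in\{V,\nabla\log q\}$ satisfies

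$$|w(t,x)-w(t',x')|\le C(1+|x|+|x'|)^C\big(|t-t'|^{1/2}+|x-x'|\big).$$

This holds for time-invariant linear $f$, constant $p$ and nondegenerate Gaussian $\xi_0$. It also holds, with $V=0$, for $f=-\frac12\nabla\Phi$, $p=I$ and $\xi_0\propto e^{-\Phi}$, where $\Phi$ is strongly convex with Lipschitz gradient.

### 2.3 Problem Statement

The energy of a controller on a given plant is $\mathcal E=\mathbb E\int_0^T|U_t|^2dt$. A controller *certifies radius $\rho$* if

$$\mathsf W_2(\mathbb X_t,\mathbb X^\star_t)\le\rho\qquad\text{for all }t\in[0,T]\tag{3}$$

and for every uncertainty in $\mathcal U$. Let $\mathcal E^\star(\rho)$ be the infimum of $\sup_{\mathcal U}\mathcal E$ over such controllers. We seek its order as $\rho\downarrow0$.

## 3 Control: Design

### 3.1 Architecture and Definition

The controller approximates the nominal law by a mixture of narrow Gaussians and selects one component at random. It runs a Markov chain that preserves this component, and steers the state through the chain's proposals.

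The chain takes steps of size about $h$ and duration $\tau=h^2$, grouped into epochs of $N$ steps. Put $\theta=N^{-1/2}$ and $s=h/\theta$, so that an epoch lasts $s^2$. Time-dependent coefficients are frozen outside $[0,T]$.

**Time grid.** Let $t_k=(h\theta)^2+k\tau$ for $k\ge0$. *Slot $k$* is $[t_k,t_{k+1})$. Let $\iota$ be uniform on $\{0,\dots,N-1\}$. Slot $k$ is a *transfer slot* if $k\equiv\iota \pmod N$, and *ordinary* otherwise. An *epoch* is a block of $N$ slots ending with a transfer slot, the first epoch being truncated at $k=0$. The interval $[0,t_0)$ is an additional transfer slot.

**Anchors.** Let $\dot Y=V(t,Y)$, with $Y_0\sim\xi_0$ independent of $\iota$, and put

$$A_t=Y_t+\tfrac12s^2\nabla\log q_t(Y_t).$$

The *anchor* $a_k$ is the value of $A$ at the midpoint of the untruncated epoch containing slot $k$. Set $\pi_k=\mathcal N(a_k,s^2I)$ and $\mathcal A=(\iota,Y_0)$, and let $z_0$ have law $\pi_0$ given $\mathcal A$. After seeing $X_0$, the controller draws $(\mathcal A,z_0)$ with this joint law, in such a way that $(X_0,z_0)$ is a $\mathsf W_2$-optimal coupling.

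**Readings.** The controller carries a pair $(z_k,y_k)$, with $y_0=z_0$, and steers $X_{t_k}$ close to $y_k$. It observes $\Sigma(t,X_t)$ as the left derivative of the quadratic variation of $X$. At time $t_k$ it attaches to $y_k$ the *reading*

$$S_{y_k}=\Sigma(t_k,X_{t_k})+h^3\Xi_k,$$

where $\Xi_k$ is a new standard Gaussian symmetric matrix. A point keeps its reading while it remains in the pair. At the start of an epoch $z_k=y_k$, and the two share the new reading.

**Transition rule.** This rule prescribes the law of the next pair $(z',y')$ given $(z,y)=(z_k,y_k)$. In a transfer slot, $z'=y'=z+a_{k+1}-a_k$. In an ordinary slot, put $\lambda=(1-\theta^2/M)^{1/2}$ and

$$m(x)=a_k+\lambda(x-a_k),\qquad J(z,y)=\pi_k(z)\,\mathcal N\big(y;m(z),\tau S_z\big),\qquad r=\frac{J(y,z)}{J(z,y)}.$$

The rule orders the pair as $(z',w)\in\{(y,z),(z,y)\}$ and sets a flag, *fresh* or *persistent*. The *Barker ordering* takes $z'=y$ with probability $r/(1+r)$. With a small parameter $\eta$, there are three cases.

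- In the first slot of an epoch, $z'=z$ and the flag is fresh.
- In a later slot with $|\log r|\le\eta/2$, take $z'=y$ and the fresh flag with probability $(1-\eta)r$. Otherwise take the Barker ordering and the persistent flag.
- In a later slot with $|\log r|>\eta/2$, take the Barker ordering. Independently, take the persistent flag with probability $\eta$.

Finally,

$$y'\sim\begin{cases}\mathcal N\big(m(z'),\ \tau S^+_{z'}\big)&\text{if fresh},\\[2pt] \mathcal N\big(\tfrac12(m(z')+w),\ \tau(S^+_{z'}-\tfrac14S_{z'})\big)&\text{if persistent}.\end{cases}\tag{4}$$

The controller uses $S^+=S$. The reference process in Section 4.1 uses a different choice.

**Adaptation law.** Define the observed process $dO=\Sigma(t,X_t)^{-1/2}(dX-U\,dt)$. At the start $\underline t$ of each epoch, draw a new $\hat b_{\underline t}\sim\mathcal N(0,h^{-6}I)$. In ordinary slots, with $G=S_y^{-1/2}$, let

$$dB=dO-G\hat b\,dt,\qquad d\hat b=P_tG\,dB,\qquad P_t=\Big(h^6I+\int_{\underline t}^tG^2\Big)^{-1}.\tag{5}$$

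**Steering.** The controller builds a continuous path $Z$ with $Z_0=X_0$ and $Z_{t_k}=y_k$. In transfer slots $Z$ is linear.

In an ordinary slot, the rule makes $y'$ a Gaussian mixture. Put $H=(\tau S_y/2)^{-1/2}$. Replace each component $\mathcal N(\mu,\Gamma)$ by $\mathcal N(H(\mu-y),H\Gamma H-I)$, keep its weight, and call the resulting mixture $\nu$.

Let $\gamma_1,\gamma_2$ be the increments of $B$ over the two halves of the slot, divided by $\sqrt{\tau/2}$. At mid-slot, let $\zeta$ be the image of $\gamma_1$ under the optimal transport map from $\mathcal N(0,I)$ to $\nu$. Draw the ordering and flag from their conditional law given $\zeta$. Set

$$dZ=u\,dt+S_y^{1/2}dB,$$

where $u=0$ in the first half and $u=(2S_y/\tau)^{1/2}(\zeta-\gamma_1)$ in the second. The slot ends at $y'=y+H^{-1}(\zeta+\gamma_2)$. Thus the transition rule is realized exactly whenever $B$ is a Brownian motion.

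**Feedback.** Let $R=X-Z$ and $\kappa_t=(\bar t-t+\delta)^{-1}$, where $\bar t$ is the end of the current slot. Apply

$$U=\begin{cases}u-\hat b-\kappa R&\text{in ordinary slots},\\ \dot Z-\kappa R&\text{in transfer slots}.\end{cases}\tag{6}$$

If an instruction is undefined, or if $\int_0^t|U|^2$ reaches $h^{-4}$, a *cut-off* sets $U=0$ from then on. Before the cut-off, $\dot\kappa=\kappa^2$ gives, within each slot,

$$d(\kappa R)=\kappa D\,dO,\qquad D=\begin{cases}\Sigma(t,X_t)^{1/2}-S_y^{1/2}&\text{in ordinary slots},\\ \Sigma(t,X_t)^{1/2}&\text{in transfer slots}.\end{cases}\tag{7}$$

### 3.2 Parameters

Take $N$ large, and set

$$h^\alpha=\theta,\qquad \eta=L^{c_0}\theta,\qquad \delta=h^{12/\alpha},$$

where $c_0$ is fixed in Section 4.2. Since $\alpha\le\frac12$,

$$s\le\theta,\qquad s^2\le s\theta=h\le\theta^2.\tag{8}$$

**Remark 3.1 (Well-posedness).** On each half-slot, the controller solves linear equations driven by $X$. The integrals can be defined pathwise, without reference to the plant [15]. The uncontrolled martingale problem is well posed, since its coefficients are continuous, elliptic and of at most linear growth [16]. The cut-off bounds the energy, so Girsanov's theorem gives a closed-loop weak solution that is unique in law. By Gronwall's inequality, $\|\sup_{t\le T}|X_t|\|_{L^4}\le Ch^{-2}$. Negligible events therefore do not affect the energy and second-moment bounds below.

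## 4 Control: Analysis

We condition on $\mathcal A$ and assume $|Y_0|\le L^2$, which fails only on a negligible event. By Lemma A.1, there is a centered ball of radius $L^C$ that contains the unit balls around all anchors and the centered ball of radius $L^2+1$. Let $\bar\Sigma(t,\cdot)$ be $\Sigma(t,\cdot)$ composed with the projection onto this ball. Then $\bar\Sigma\succeq M^{-1}I$, and its supremum, Hölder constant and time-Lipschitz constant are all $\lesssim1$.

### 4.1 Performance Analysis: Reference Process

The *reference process* is the Markov chain defined by the transition rule with $S_x=\bar\Sigma(t_k,x)$ and $S_x^+=\bar\Sigma(t_{k+1},x)$. Write $J_k$ for the corresponding density $J$.

**Lemma 4.1 (Invariance).** *If an epoch starts with $z_k\sim\pi_k$, then $(z_l,y_l)\sim J_l$ at each later slot $l$ of that epoch. The next epoch again starts from its Gaussian law $\pi$.*

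*Proof.* The first slot and the transfer slot are immediate. In any other slot, let $(z,y)\sim J=J_k$. We claim that $(z',w)\sim J$ and that the flag is independent of $(z',w)$, persistent with probability $\eta$.

The set $\{|\log r|\le\eta/2\}$ is symmetric in $(z,y)$. Off this set, the claim is the invariance of $J$ under the Barker ordering. On it, the fresh mass arriving at $(y,z)$ is $(1-\eta)rJ(z,y)=(1-\eta)J(y,z)$. The remaining mass on the unordered pair is $\eta(J(z,y)+J(y,z))$, of which the Barker ordering assigns $\eta J(y,z)$ to $(y,z)$. This proves the claim.

Hence, given $z'$ and the flag, $w\sim\mathcal N(m(z'),\tau S_{z'})$. Both lines of (4) then give $y'\sim\mathcal N(m(z'),\tau S^+_{z'})$. ∎

**Lemma 4.2 (Forgetting).** *The transition operator $K$ of a complete epoch satisfies $\operatorname{Var}(K\psi)\le(1-L^{-C})\operatorname{Var}(\psi)$, with variances taken under the laws of Lemma 4.1.*

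*Proof.* Write $\pi$ for the Gaussian of the epoch, and let

$$J^0(z,y)=\pi(z)\,\mathcal N(y;m(z),\tau M^{-1}I).$$

Since $\tau/M=(1-\lambda^2)s^2$, this is a symmetric Gaussian density with marginals $\pi$ and correlation $\lambda$. The bounds on $\bar\Sigma$ give $J^0\lesssim J_k$ everywhere. By symmetry,

$$J^0(z,y)\lesssim\min\{J_k(z,y),J_k(y,z)\}.\tag{9}$$

Let $K_k$ be the operator of an ordinary slot other than the first. For $\psi\in L^2(J_{k+1})$, let $\bar\psi$ be its conditional mean given the first coordinate. Put

$$\mathcal D_k(\psi)=\operatorname{Var}\psi-\operatorname{Var}K_k\psi=\mathbb E\big(\psi(z',y')-K_k\psi(z,y)\big)^2.$$

Restrict this expectation to the fresh flag. The outcome "fresh and $z'=y$" has conditional probability at least $\frac14\min(1,r)$, so (9) yields

$$\|\psi-\bar\psi\|^2_{L^2(J_{k+1})}+\int\big(\bar\psi(y)-K_k\psi(z,y)\big)^2J^0\ \lesssim\ \mathcal D_k(\psi).$$

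Apply the bound on the first term to $\psi_1=K_k\psi$ in slot $k-1$. With $\mathcal D=\mathcal D_k(\psi)+\mathcal D_{k-1}(\psi_1)$, the triangle inequality gives

$$\int\big(\bar\psi(y)-\bar\psi_1(z)\big)^2J^0\lesssim\mathcal D.$$

By the Hermite expansion, conditioning on $z$ under $J^0$ multiplies the variance of a function of $y$ by at most $\lambda^2$. The left side is therefore at least $(1-\lambda^2)\operatorname{Var}_\pi\bar\psi$. It follows that

$$\operatorname{Var}\psi=\|\psi-\bar\psi\|^2+\operatorname{Var}_\pi\bar\psi\lesssim\theta^{-2}\mathcal D.$$

So two consecutive slots reduce the variance by a factor $1-\theta^2L^{-C}$. An epoch contains $\lfloor(N-2)/2\rfloor$ such pairs, and $N\theta^2=1$. ∎

### 4.2 Performance Analysis: True (Uncertain) Process

We run the analysis to the end of the epoch containing $T$. Define

$$v_k=(\tau\bar\Sigma(t_k,z_k))^{-1/2}(y_k-m(z_k)),$$

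except that $v_k=0$ at the start of an epoch. We localize with two groups of conditions. The first concerns the chain at grid times:

$$|z_k-a_k|\le Ls,\quad |v_k|\le L,\quad |S_{y_k}-\bar\Sigma(t_k,y_k)|\le\tau,\quad S_{z_k}\text{ is at most }L\text{ slots old}.\tag{10}$$

The condition on $z_0$ is checked at time zero. The second group requires that the cut-off be inactive and that

$$|X_0|\le L^2,\qquad |R_t|\le L^{c_1}\kappa_t^{-1/2},\qquad |B_t-B_{t_k}|\le Lh,\qquad|\zeta|\le2L,\tag{11}$$

the last two in ordinary slots. The constant $c_1$ is fixed in Lemma 4.5. Let $\varsigma$ be the first time at which a condition fails.

Suppose (10) has held up to $t_k$. Then, for $x\in\{z,y\}$,

$$|y-z|\lesssim h,\quad|m(x)-x|\lesssim h\theta,\quad|S_x-\bar\Sigma(t_k,x)|\lesssim\tau,\quad|S_y-S_z|\lesssim\theta.\tag{12}$$

Substitute these bounds into

$$2\log r=\frac{|z-a_k|^2-|y-a_k|^2}{s^2}+\log\frac{\det S_z}{\det S_y}+\frac{|S_z^{-1/2}(y-m(z))|^2-|S_y^{-1/2}(z-m(y))|^2}{\tau}.$$

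We obtain $|\log r|\lesssim\theta$, both for the readings and for the reference matrices, and the two values differ by $\tilde O(\tau)$. These estimates involve neither $c_0$ nor $c_1$. Fix $c_0$ so that both values satisfy $|\log r|\le\eta/2$.

Before $\varsigma$, in slot $k\ge 0$, we also have

$$|X_t-y_k|\lesssim h,\qquad |X_t-a_k|\lesssim s,\qquad |\Sigma(t_k,X_{t_k})-\bar\Sigma(t_k,y_k)|\lesssim\delta^{\alpha/2}=h^6.\tag{13}$$

Let $\bar b=b(\underline t,a_k)$, which is constant during the epoch, and let $\tilde W=\int\Sigma^{-1/2}F\,dW$, which is a Brownian motion. In ordinary slots, (8) and (13) give

$$|D|\lesssim\theta,\qquad dO=(G\bar b+\beta_t)\,dt+d\tilde W,\qquad|\beta_t|\lesssim\theta+s\lesssim\theta.\tag{14}$$

For the analysis only, continue the controller's internal variables after $\varsigma$. Ignore the cut-off, put $\beta=0$, and take the readings to be $\bar\Sigma(t_k,y_k)+h^3\Xi_k$. Once (10) has failed, let the pair follow the reference process and let $B$ have independent Brownian increments. None of this changes anything on $\{\varsigma=\infty\}$.

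For $t>t_k$ in an ordinary slot $k$, put $\gamma_t=(B_t-B_{t_k})/\sqrt{t-t_k}$. At other times let $\gamma_t$ be an independent standard Gaussian.

**Lemma 4.3 (One epoch).** *Condition on the entire past at the start of an epoch. There is an equivalent measure $\mathbb P'$ with the following properties.*

*(a) $\mathbb E'(d\mathbb P/d\mathbb P')^4\le\exp\tilde O(h^2)$.*

*(b) Under $\mathbb P'$, as long as (10) holds, $B$ is a Brownian motion in the filtration generated by $B$, the readings and the rule's draws. The readings are $\bar\Sigma(t_k,y_k)+h^3\Xi_k'$ with new standard Gaussians $\Xi'_k$. Given this filtration, $\hat b_t-\bar b\sim\mathcal N(0,P_t)$.*

*(c) Under both $\mathbb P$ and $\mathbb P'$, the law of $(z_k,y_k,\gamma_t)$ has $\chi^2$-divergence $\tilde O(h^2)$ from that of the reference process with the same starting point, paired with an independent standard Gaussian. This includes the start of the next epoch.*

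*Proof.* Use Girsanov's theorem to make three shifts. Absorb $\beta$ into $\tilde W$, absorb the reading error in (13) into $\Xi_k$, and move the mean of $\hat b_{\underline t}$ to $\bar b$. In standard units, the total squared shift is bounded deterministically by

$$\tilde O(s^2\theta^2+Nh^6+h^6)=\tilde O(h^2).$$

This gives (a).

Under $\mathbb P'$, the vector $\vartheta=\bar b-\hat b_{\underline t}$ has law $\mathcal N(0,h^{-6}I)$, and

$$dO-G\hat b_{\underline t}\,dt=G\vartheta\,dt+dW',$$

where $W'$ is an independent Brownian motion. On each slot, $G$ is constant and determined by the filtration in (b). Apply the Kalman–Bucy theorem [17] slot by slot. It shows that the posterior of $\vartheta$ is Gaussian with mean $\hat b_t-\hat b_{\underline t}$ and covariance $P_t$, and that the innovation $B$ is a Brownian motion. This gives (b).

By (b), under $\mathbb P'$ the pair follows the transition rule computed from the readings. Let $\ell_i$ be the likelihood ratio of the ordering, flag and $y'$ in slot $i$, relative to the reference rule. It equals one in transfer slots and after (10) fails.

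Otherwise, every possible branch has probability at least $c\eta$, and this probability changes by $\tilde O(\tau)$ between the two rules. The Gaussian means agree, and the covariances differ by a relative $\tilde O(\tau)$. Thus $\|\ell_i-1\|_{L^3}\lesssim\tau/\theta$ under the reference rule. Since $\ell_i$ has mean one, its conditional third moment is $1+\tilde O(\tau^2/\theta^2)$.

Define $\mathbb P''$ by $d\mathbb P'/d\mathbb P''=\prod\ell_i$, taken over the slots $i<k$ of the epoch. Under $\mathbb P''$, the triple in (c) has the reference law. Moreover,

$$\mathbb E''(d\mathbb P'/d\mathbb P'')^3\le\exp\tilde O(N\tau^2/\theta^2)=\exp\tilde O(s^4)\le\exp\tilde O(h^2).$$

This proves (c) for $\mathbb P'$. For $\mathbb P$, Cauchy–Schwarz gives

$$\mathbb E''\Big(\frac{d\mathbb P}{d\mathbb P''}\Big)^2\le\Big[\mathbb E'\Big(\frac{d\mathbb P}{d\mathbb P'}\Big)^4\Big]^{1/2}\Big[\mathbb E''\Big(\frac{d\mathbb P'}{d\mathbb P''}\Big)^3\Big]^{1/2}\le\exp\tilde O(h^2).\qquad∎$$

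**Lemma 4.4 (All epochs).** *Given $\mathcal A$, the law of $((z_k-a_k)/s,\,v_k,\,\gamma_t)$ has $\chi^2$-divergence $\tilde O(h^2)$ from the standard Gaussian, with $v_k$ omitted at the start of an epoch. This remains true if the current epoch is run under $\mathbb P'$.*

*Proof.* Let $\varphi_j$ be the density of $z$ at the start of epoch $j$, relative to the Gaussian $\pi$ of that epoch. Put $e_j=\|\varphi_j-1\|_{L^2(\pi)}$, so that $e_0=0$.

By convexity, Lemma 4.3(c) still holds when we condition only on the starting point. The actual density at any later slot of the epoch therefore differs from the reference evolution of $\varphi_j$ by at most $\tilde O(h)\|\varphi_j\|_{L^2}$ in $L^2$. Hence $e_1\lesssim h$, and Lemmas 4.1 and 4.2 give

$$e_{j+1}\le(1-L^{-C})e_j+\tilde O(h)(1+e_j),\qquad j\ge1.$$

Thus $e_j\lesssim h$ uniformly in $j$. The same comparison applies inside an epoch. Under the invariant laws of Lemma 4.1, the displayed vector is standard Gaussian. ∎

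**Lemma 4.5 (Size of the corrections).** *The event $\{\varsigma<\infty\}$ is negligible. Off a negligible event, $|R_t|\lesssim\theta\kappa_t^{-1/2}$ in all ordinary slots. For each ordinary slot and each epoch, respectively,*

$$\mathbb E\big[|\zeta-\gamma_1|^2;\varsigma=\infty\big]\lesssim\theta^2,\qquad \mathbb E\Big[\int|\hat b|^2dt;\varsigma=\infty\Big]\lesssim1.\tag{15}$$

*Proof.* *Steering.* Under (10), the bounds (12) describe the mixture $\nu$. Its fresh component is $\mathcal N(\tilde O(\theta),I)$. Its persistent components have total weight at most $2\eta$, means $-v_k/\sqrt2+\tilde O(\theta)$, and covariances $\frac12I+\tilde O(\theta)$. In particular, $\nu$ is well defined. For $0\prec\Gamma\prec2I$,

$$1+\chi^2\big(\mathcal N(\mu,\Gamma)\|\mathcal N(0,I)\big)=\det\big(\Gamma(2I-\Gamma)\big)^{-1/2}\exp\big(\mu^\top(2I-\Gamma)^{-1}\mu\big).$$

For a persistent component this is at most $Ce^{|v_k|^2/3}$. The triangle inequality for densities in $L^2$, followed by (1), gives

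$$\mathsf W_2^2\big(\nu,\mathcal N(0,I)\big)\lesssim\theta^2e^{|v_k|^2/3}.\tag{16}$$

Let $\Psi=\min(|\zeta-\gamma_1|^2,12L^2)$ if (10) has held up to $t_k$, and $\Psi=0$ otherwise. Under $\mathbb P'$, the pair $(\gamma_1,\zeta)$ is conditionally an optimal coupling. Using (2) first with Lemma 4.3(a) and then with Lemma 4.4,

$$\mathbb E\Psi\lesssim\mathbb E'\Psi+h^2\lesssim\mathbb E'\min\big(\theta^2e^{|v_k|^2/3},1\big)+h^2\lesssim\theta^2.$$

The last step uses $\frac13<\frac12$, which makes the exponential integrable under the Gaussian. This proves the first bound in (15).

*Adaptation.* While (10) holds, $|P_t|\lesssim(h^6+t-\underline t)^{-1}$. By Lemma 4.3(b), the integral of $|\hat b|^2$ over this part of the epoch is $\lesssim1$ in every $L^K(\mathbb P')$. By Lemma 4.3(a) the same is true under $\mathbb P$. This proves the second bound in (15), and shows that the integral exceeds $1/h$ only on a negligible event.

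*Residual.* Suppose $|D|\le d$ in a slot before $\varsigma$, where $d\ge\theta$ is deterministic. In (7), the martingale part has quadratic variation at most $d^2\kappa_t$. Apply the exponential martingale inequality on each of the $O(L)$ dyadic ranges of $\kappa$. Off a negligible event, the martingale is at most $CLd\sqrt{\kappa_t}$ throughout the slot.

The drift contributes $\tilde O(d)$, and the initial value of $\kappa R$ is $\tilde O(\sqrt\delta/\tau)$. Both are smaller than $d\sqrt{\kappa_t}$. Hence

$$|R_t|\le CLd\,\kappa_t^{-1/2}.\tag{17}$$

The supremum of $\bar\Sigma$ supplies a bound $d=L^C$ that does not depend on $c_1$. Fix $c_1$ so that (17) strictly improves the corresponding condition in (11). In ordinary slots, (14) then allows $d\lesssim\theta$.

*Localization.* There are polynomially many slots, so each condition can be treated separately. The first two conditions in (10) fail with negligible probability by Lemma 4.4. Under $\mathbb P'$, Gaussian tails handle the conditions on the reading, on $B$ and on $\zeta$. A point $z$ is retained for $L$ slots with probability at most $(2\eta)^{L-2}$. Lemma 4.3(a) transfers these bounds to $\mathbb P$. The event $|X_0|>L^2$ is negligible after averaging over $\mathcal A$, which is all we use.

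Finally, before $\varsigma$, the terms $u$, $\dot Z$ and $\kappa R$ spend $\tilde O(1)$ energy in each slot $k\ge0$, and $\tilde O(1/t_0)\lesssim h^{-3}$ in the initial slot. With the bound on $\hat b$, the total is $\tilde O(h^{-3})$ off a negligible event. The cut-off is therefore not reached. ∎

**Proposition 4.6 (Upper bound).** *For all large $N$ and every uncertainty in $\mathcal U$,*

$$\sup_{t\le T}\mathsf W_2(\mathbb X_t,\mathbb X_t^\star)\lesssim h^{1+\alpha},\qquad\mathcal E\lesssim h^{2\alpha-2}.$$

*Proof.* *Energy.* In every slot, $\int\kappa\,dt\lesssim1$. By Lemma 4.5, the terms $u$ and $\kappa R$ cost $\tilde O(\theta^2)$ per ordinary slot. The term $\hat b$ and the transfer slot cost $\tilde O(1)$ per epoch. Lemma A.1 gives $\mathbb E|z_0-X_0|^2\lesssim h^2\theta^2=t_0$, so the initial slot costs $\tilde O(1)$. In total,

$$\mathcal E\lesssim\theta^2/\tau+1/s^2=2h^{2\alpha-2}.$$

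*Radius.* For $t<t_0$ we have $\|X_t-X_0\|_{L^2}\lesssim h\theta$ and $\mathsf W_2(\mathbb X^\star_t,\xi_0)\le Ct_0$. Now let $t$ lie in slot $k$. If the slot is ordinary, put

$$\Phi=z_k+\bar\Sigma(t_k,z_k)^{1/2}\big(hv_k+\sqrt{t-t_k}\,\gamma_t\big).$$

By (12) and Lemma 4.5, $|X_t-\Phi|\lesssim h\theta+h|\zeta-\gamma_1|$ off a negligible event.

If it is a transfer slot, put $\Phi=z_k$, so that $|X_t-\Phi|\lesssim h$. Because $\iota$ is uniform, this case has probability $1/N=\theta^2$. When $|Y_0|>L^2$, let $\Phi$ have conditional law $\pi_k$. Averaging over $\mathcal A$ and using (15) gives $\|X_t-\Phi\|_{L^2}\lesssim h\theta$.

Given $\mathcal A$, Lemma 4.4 and (1) couple $((z_k-a_k)/s,v_k,\gamma_t)$ to a standard Gaussian within $\tilde O(h)$ in $L^2$. Let $\Phi'$ be given by the same formula in these Gaussian variables. The Hölder continuity of $\bar\Sigma^{1/2}$ and Cauchy–Schwarz give

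$$\|\Phi-\Phi'\|_{L^2}\lesssim sh+h^2+h(sh)^\alpha\lesssim h\theta.$$

By Lemma A.2, the conditional law of $\Phi'$ is within $\tilde O(h\theta)$ of $\pi_k$. Averaging over $\mathcal A$, by convexity of $\mathsf W_2^2$, and applying Lemma A.1 completes the proof. ∎

### 4.3 Performance Analysis: Lower Bound

**Proposition 4.7.** *There is an uncertainty in $\mathcal U$, with $\Lambda_\mu=0$, for which every adapted input satisfying (3) has $\mathcal E\ge c\rho^{-2(1-\alpha)/(1+\alpha)}$, for all small $\rho$.*

*Proof.* Let $\Sigma^\star=pp^\top$, and fix a nonzero smooth function $\phi\ge0$ with compact support. Put

$$\Psi(x)=\phi(x)^2\int_0^T\Sigma^\star_{11}(t,x)\,q_t(x)\,dt .$$

This function is $\alpha$-Hölder and compactly supported, and $\int\Psi>0$. Translating by half a period shows that $|\int\Psi\cos(\omega x_1)dx|\le C\omega^{-\alpha}$ for $\omega\ge1$.

For an integer $\ell\ge2$, the Weierstrass function

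$$\mathsf w(x)=\sum_{j\ge1}\ell^{-j\alpha}\cos(\ell^jx_1)$$

is bounded and $\alpha$-Hölder. Let $h=\ell^{-i}$ and expand $\int\Psi\,\mathsf w\cos(x_1/h)\,dx$ term by term. The term $j=i$ equals $h^\alpha(\frac12\int\Psi+o(1))$. A term with $j<i$ involves only frequencies at least $1/(2h)$, so it is at most $Ch^\alpha\ell^{-j\alpha}$ in size. A term with $j>i$ is at most $\ell^{-j\alpha}\int\Psi$ in size. Fixing $\ell$ large, we obtain, for all large $i$,

$$\int\Psi\,\mathsf w\cos(x_1/h)\,dx\ge ch^\alpha.\tag{18}$$

Take $F=(1+\varepsilon\phi\,\mathsf w)^{1/2}p$ and $b=f$. For a small fixed $\varepsilon>0$, this plant belongs to $\mathcal U$.

Apply Itô's formula to $\phi(x)\cos(x_1/h)$. Its gradient is $O(1/h)$. Its Hessian is $O(1/h)$ apart from the term $-h^{-2}\phi\cos(x_1/h)$ in the $(1,1)$ entry. Writing $\Gamma=\phi\,\Sigma_{11}\cos(x_1/h)$ and $\Gamma^\star=\phi\,\Sigma_{11}^\star\cos(x_1/h)$, we get

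$$\Big|\int_0^T\mathbb E\,\Gamma(t,X_t)\,dt\Big|\le Ch\big(1+\sqrt{\mathcal E}\big),\qquad\Big|\int_0^T\mathbb E\,\Gamma^\star(t,X^\star_t)\,dt\Big|\le Ch.$$

By (18), $\int_0^T\mathbb E(\Gamma-\Gamma^\star)(t,X^\star_t)\,dt\ge c\varepsilon h^\alpha$. Also,

$$|\Gamma(t,x)-\Gamma(t,x')|\le C\big(|x-x'|/h+|x-x'|^\alpha\big).$$

Coupling the two laws by (3) therefore gives

$$ch^\alpha\le C\big(h+h\sqrt{\mathcal E}+\rho/h+\rho^\alpha\big).$$

Choose the smallest $h=\ell^{-i}$ with $\rho\le c'h^{1+\alpha}$, where $c'$ is a small constant. Then $h\asymp\rho^{1/(1+\alpha)}$, and for small $\rho$ the terms $h$, $\rho/h$ and $\rho^\alpha$ are absorbed by the left side. Hence $\sqrt{\mathcal E}\ge ch^{\alpha-1}$. ∎

**Theorem 4.8.** *Under Assumptions 1–3, there are $c,C>0$ such that, for all sufficiently small $\rho$,*

$$c\,\rho^{-\frac{2(1-\alpha)}{1+\alpha}}\ \le\ \mathcal E^\star(\rho)\ \le\ C\,\rho^{-\frac{2(1-\alpha)}{1+\alpha}}\log^C(1/\rho).$$

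*The lower bound holds even when the uncertainty is disclosed to the controller. For $\alpha=\frac12$, the power of $\rho$ is $-2/3$.*

*Proof.* The lower bound is Proposition 4.7. For the upper bound, take the smallest admissible $N$ for which the radius bound $CL^Ch^{1+\alpha}$ of Proposition 4.6 is at most $\rho$. ∎

### 4.4 Discussion

*Laws are cheaper than trajectories.* Suppose $\|X_t-X_t^\star\|_{L^2}\le\rho\le1$ on $[0,T]$, with $W$ and $W^\star$ independent as in [1]. Itô's formula for $|X-X^\star|^2$ gives

$$nT/M\le\rho^2+C\rho(1+\sqrt{\mathcal E}).$$

Hence $\mathcal E\ge c\rho^{-2}$ for small $\rho$, even if the controller observes $W^\star$. With energy $\mathcal E$, such a certificate cannot have radius below order $\mathcal E^{-1/2}$. For $\alpha=\frac12$, Theorem 4.8 gives radius $\mathcal E^{-3/2}$ up to logarithms.

*Why the decision is drawn late.* The chain rejects a step with probability $\tilde O(\theta)$. Deciding first and then moving the state back would cost energy proportional to that probability. Steering the whole mixture and drawing the decision afterwards costs its square, by (16). The persistent flag makes this estimate integrable. With an ordinary Metropolis rejection, the coefficient $\frac13$ in (16) would become $2$.

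*Scope.* The controller establishes an attainable rate and is not proposed as a practical design. It uses exact continuous observations and large gains at the ends of slots. The upper bound is proved only for $\mathsf W_2$, full actuation, uniform ellipticity and $\alpha\le\frac12$. We do not know whether the logarithmic factor is necessary.

## 5 Conclusion

For fully actuated elliptic systems with a regular nominal law, the energy of a narrow $\mathsf W_2$ ambiguity tube is governed by the Hölder exponent of the diffusion uncertainty, when that exponent is at most $\frac12$. A controller that observes one trajectory and knows neither uncertainty matches, up to logarithms, the worst-case energy of a controller that knows both. Underactuated systems, sampled observations and higher Wasserstein orders remain open.

## Appendix A: Technical Results

**Lemma A.1 (Anchors).** *If $|Y_0|\le L^2$, then $|a_k|\lesssim1$ and $|a_{k+1}-a_k|\lesssim s^2$. For $t\le T$ in slot $k$, the mixture $\mathbb E\,\pi_k$ satisfies $\mathsf W_2(\mathbb E\,\pi_k,\mathbb X_t^\star)\lesssim h\theta$. In particular, $\|z_0-X_0\|_{L^2}\lesssim h\theta$.*

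*Proof.* A locally Lipschitz field of linear growth transports the solution of its continuity equation along its flow [18, Section 8.1]. Thus $Y_t\sim\mathbb X_t^\star$. Gronwall's inequality gives $\sup_t|Y_t|\le C(1+|Y_0|)$, and the first assertion follows from Assumption 3.

Let $\Delta$ be the midpoint of the epoch minus the midpoint of slot $k$. It is symmetric and independent of $Y_0$, and $|\Delta|\le s^2/2$. With $V_t=V(t,Y_t)$, Assumption 3 gives

$$|a_k-A_t-\Delta V_t|\le C(1+|Y_0|)^C(s^3+\tau).$$

Let $\gamma$ be an independent standard Gaussian and $\Delta'$ an independent copy of $\Delta$. Given $Y_0$ with $|Y_0|\le L^2$,

$$\chi^2\big(\mathrm{Law}(\Delta V_t+s\gamma)\,\|\,\mathcal N(0,s^2I)\big)=\mathbb E\,e^{\Delta\Delta'|V_t|^2/s^2}-1\le\cosh(s^2|V_t|^2)-1\lesssim s^4.$$

By (1), $\mathbb E\,\pi_k$ is within $\tilde O(s^3+\tau)$ of the law of $A_t+s\gamma$.

Next, keep $t$ fixed and start the Langevin diffusion

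$$dQ_r=\tfrac12\nabla\log q_t(Q_r)\,dr+d\mathsf B_r$$

at $Q_0=Y_t$, with an independent Brownian motion $\mathsf B$. It is stationary, and its increments on $[0,s^2]$ are $O(s)$ in every $L^K$. By Assumption 3, $\|Q_{s^2}-A_t-\mathsf B_{s^2}\|_{L^2}\le Cs^3$. Since $Q_{s^2}\sim\mathbb X^\star_t$ and $s^3+\tau\le2h\theta$, the second assertion follows. The last assertion is the case $t=t_0$, together with $\mathsf W_2(\mathbb X^\star_{t_0},\xi_0)\le Ct_0$. ∎

**Lemma A.2 (One Gaussian step).** *Let $z\sim\pi=\mathcal N(a,s^2I)$, let $\gamma$ be an independent standard Gaussian, and put $\sigma=\bar\Sigma(t_k,\cdot)^{1/2}$. For $0\le r\le2\tau$,*

$$\mathsf W_2\big(\mathrm{Law}(z+\sqrt r\,\sigma(z)\gamma),\pi\big)\lesssim h\theta.$$

*Proof.* Let $\sigma_h$ be a mollification of $\sigma$ at scale $h$. Then $|\sigma_h-\sigma|\lesssim\theta$ and $|\nabla\sigma_h|\lesssim\theta/h$. The diffusion

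$$dQ=\tfrac12\big[\nabla\cdot\sigma_h^2(Q)-\sigma_h^2(Q)(Q-a)/s^2\big]dr+\sigma_h(Q)\,d\mathsf B,\qquad Q_0=z,$$

is reversible for $\pi$, so $Q_r\sim\pi$. Its drift has $L^2$ norm $\lesssim\theta/h+1/s=2\theta/h$.

For $r\le2\tau$ we therefore have $\|Q_r-z\|_{L^2}\lesssim h$, and hence $\|\sigma_h(Q_r)-\sigma(z)\|_{L^2}\lesssim\theta$. Itô's isometry gives

$$\|Q_r-z-\sigma(z)\mathsf B_r\|_{L^2}\lesssim\tau\theta/h+\sqrt\tau\,\theta=2h\theta.\qquad∎$$
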